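# Learning Improves Gradient Descent but Need Not Drive Its Loss to Zero

Claude

*Autonomous unpublished manuscript*

## Abstract

Learn to Optimize (L2O) methods train a neural network to choose the parameters of an iterative solver. The main theorem of Song, Lin and Xu (NeurIPS 2025, Theorem 4.3) asserts that training such a model on least-squares problems drives its loss to zero at a linear rate. We show that this theorem is false, so it has no proof at full strength, simpler or otherwise. For every depth and horizon, a four-variable instance meets all of its hypotheses, yet the loss is bounded away from zero over all network weights. We then give short, self-contained proofs of two corrected theorems for the same model and training rule. The first gives a linear rate until the residual has fallen by an explicit amount, and hence a strict improvement over Gradient Descent (GD). The second gives linear convergence to zero from a deterministic initialization, for almost all data on which the last step can reach a solution.

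## 1 Introduction

L2O replaces hand-tuned parts of an optimization algorithm with trained ones. A common design unrolls a fixed number of iterations, as in LISTA [2]. Math-L2O [4] keeps the form of a first-order method and lets a neural network (NN) output coordinate-wise step sizes.

Some guarantees for these models show that good weights exist, as Chen et al. [3] do for LISTA. Others concern training itself. Wang et al. [5] analyze the training of a single step size on a quadratic objective. Song, Lin and Xu [1] consider the training of a whole Math-L2O network. They adapt Nguyen's argument [6] for ReLU networks with one wide layer, which belongs to the Neural Tangent Kernel line of work [7], and state a linear rate of convergence to zero loss.

Two features of Math-L2O obstruct this adaptation. First, its step sizes are bounded, so a solution may be out of reach at any network width. Second, each step size multiplies a gradient of the objective, so the kernel depends on the size of that gradient. The hypotheses in [1] account for neither feature.

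In this work, we show that the theorem of [1] fails and prove two replacements. Their hypotheses and rates differ from the original ones, and neither is a proof of the original statement. We know of no earlier counterexample or correction. Our contributions are the following.

1. We disprove [1, Theorem 4.3] for every horizon $T\ge1$, depth $L\ge2$ and permitted learning rate (Theorem 3.3). Subtracting the optimal loss does not rescue it (Proposition 3.4).
2. We prove a corrected linear rate with explicit constants (Theorem 4.3). The proof consists of two short lemmas and one induction, whose invariant is due to Oymak and Soltanolkotabi [8].
3. We construct an initialization of linear width that reproduces GD and, under a reachability condition, trains to zero loss at a linear rate (Theorem 5.3).

## 2 Preliminary

This section recalls the model and training rule of [1]. Vector norms are Euclidean, $\|\cdot\|_2$ is the operator norm, and $\|W\|^2=\sum_\ell\|W_\ell\|_F^2$ for a tuple of weights. We write $\mathcal D(v)$ for the diagonal matrix of a vector $v$, and $\sigma$ for the sigmoid.

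### 2.1 Definitions

Take $N$ least-squares problems with matrices $\mathbf M_j\in\mathbb R^{b\times d}$, where $d>b$. Let $\mathbf M$ be their block-diagonal concatenation, and set
$$F(X)=\tfrac12\|\mathbf MX-Y\|^2,\qquad \|\mathbf M^\top\mathbf M\|_2\le\beta,\qquad \lambda_{\min}(\mathbf M\mathbf M^\top)=\beta_0>0 .$$
Write $r_t=\mathbf MX_t-Y$ and $\Gamma_t=\mathbf M^\top r_t=\nabla F(X_t)$.

**Math-L2O.** The weights are $W_\ell\in\mathbb R^{n_\ell\times n_{\ell-1}}$ for $\ell\in[L]$, with $n_0=2$ and $n_L=1$. Starting from $X_0$, step $t\in[T]$ computes
$$
\begin{aligned}
G_{0,t}&=[X_{t-1},\Gamma_{t-1}]^\top, & G_{\ell,t}&=\operatorname{ReLU}(W_\ell G_{\ell-1,t})\quad(1\le\ell<L),\\
z_t&=(W_LG_{L-1,t})^\top, & P_t&=2\sigma(z_t),\qquad X_t=X_{t-1}-\tfrac1\beta P_t\odot\Gamma_{t-1}.
\end{aligned}\tag{1}
$$
The training loss is $F(W)=\frac12\|r_T\|^2$. If $W_L=0$, the model is GD with step size $1/\beta$. For all weights, the residual satisfies
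$$r_t=A(z_t)\,r_{t-1},\qquad A(s)=\mathbf I-\tfrac2\beta\mathbf M\,\mathcal D(\sigma(s))\,\mathbf M^\top.\tag{2}$$

### 2.2 Derivative of NN's Parameters

Stack all steps by setting
$$z=(z_1,\dots,z_T),\quad U=[G_{0,1},\dots,G_{0,T}],\quad G=[G_{L-1,1},\dots,G_{L-1,T}],\quad w=W_L^\top .$$
Then $z=G^\top w$. The logits $z$ determine the trajectory. Hence $r_T=R(z)$ and $U=U(z)$ for smooth maps $R$ and $U$ that do not involve the network.

Training in [1] detaches the network inputs. Let $J(W)$ be the result of applying the chain rule to $W\mapsto R(G^\top w)$ with $U$ held fixed. Any value $\operatorname{ReLU}'(0)\in[0,1]$ is allowed. With a superscript $k$ for the training iteration, the update is
$$W^{k+1}=W^k-\eta\,J(W^k)^\top r_T^k,\qquad J=[J_{<L},\,J_L],\qquad J_L=DR(z)\,G^\top.\tag{3}$$
Here $J_{<L}$ and $J_L$ are the hidden-layer and last-layer blocks, and $\eta>0$.

## 3 Limitations Analysis of the Existing Convergence Theorem

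We first restate the theorem of [1]. We then refute it and locate the error in its proof.

### 3.1 The Claimed Rate

Let $\alpha_0=\sigma_{\min}(G^0_{L-1,T})$ and fix constants $C_\ell>0$. The quantities below are those of [1, Eq. (12)], with $\Lambda_j$ written in factored form:
$$
\begin{gathered}
\bar\lambda_\ell=\|W_\ell^0\|_2+C_\ell,\qquad \Theta_\ell=\prod_{j\le\ell}\bar\lambda_j,\qquad S_{\bar\lambda,L}=\sum_{\ell\le L}\bar\lambda_\ell^{-2},\\
\Phi_j=\|X_0\|+\tfrac{2j-1}\beta\|\mathbf M^\top Y\|,\qquad \Psi_j=(1+\beta)\|X_0\|+\big(2j-1+\tfrac{2j-2}\beta\big)\|\mathbf M^\top Y\|,\\
\Lambda_j=\Phi_j\Psi_j,\qquad S_{\Lambda,t}=\sum_{j\le t}\Lambda_j,\qquad \delta_2=\sum_{s=1}^{T-1}\Lambda_s\prod_{j=s+1}^{T-1}\big(1+\tfrac{1+\beta}2\Theta_L\Phi_j\big),\\
\zeta_1=\sqrt\beta\|X_0\|+(2T+1)\|Y\|,\qquad \zeta_2=\|X_0\|+\tfrac{2T-2}\beta\|\mathbf M^\top Y\|,\qquad \delta_4=\sigma'(\Psi_T\Theta_L).
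\end{gathered}
$$

**Claim 3.1** ([1, Theorem 4.3]). *Suppose that*
$$\alpha_0\ge8(1+\beta)\zeta_2,\tag{4a}$$
$$\alpha_0^2\ge\tfrac{\beta^3}{4\beta_0^2}\delta_4^{-2}\Big(\Theta_L^2(\Lambda_T+\delta_2)S_{\bar\lambda,L}S_{\Lambda,T}-\tfrac12\Theta_{L-1}^2\Lambda_TS_{\Lambda,T-1}\Big),\tag{4b}$$
$$\alpha_0^2\ge\max_{\ell\in[L]}\tfrac{\Theta_L}{C_\ell\bar\lambda_\ell}\,\tfrac{\beta^{5/2}}{8\beta_0^2}\,\delta_4^{-2}\zeta_1S_{\Lambda,T},\tag{4c}$$
$$\alpha_0^3\ge\tfrac{(1+\beta)\beta^{5/2}}{2\beta_0^2}\,\delta_4^{-2}\Theta_L\Theta_{L-1}\zeta_1\zeta_2S_{\bar\lambda,L}S_{\Lambda,T},\tag{4d}$$
*and that*
$$\eta<\min\Big\{\frac{8(\delta_2+\Lambda_T)}{\beta\,(\delta_2+\Theta_LS_{\Lambda,T}S_{\bar\lambda,L})\,S_{\Lambda,T}^2},\ \frac{\beta^2}{4\beta_0^2\delta_4^2\alpha_0^2}\Big\}.\tag{5}$$
*Then $F(W^k)\le q^kF(W^0)$ for all $k$, where $q=1-4\eta\frac{\beta_0^2}{\beta^2}\delta_4\alpha_0^2$.*

### 3.2 A Counterexample

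Conditions (4a)–(4d) can be met by rescaling alone.

**Lemma 3.2.** *Suppose that $W_L^0=0$ and $\alpha_0>0$. Multiply each hidden weight matrix by $e$, and multiply $(X_0,Y)$ by $\varepsilon$. For every sufficiently large $e$, conditions (4a)–(4d) hold for all sufficiently small $\varepsilon>0$.*

*Proof.* The initial trajectory is that of GD, so it is linear in $(X_0,Y)$. Since ReLU is positively homogeneous, $\alpha_0$ is multiplied by $e^{L-1}\varepsilon$. The quantity $\zeta_2$ is multiplied by $\varepsilon$. Thus (4a) holds for large $e$, whatever $\varepsilon$ is.

Fix such an $e$ and let $\varepsilon\to0$. The $\bar\lambda_\ell$ do not change, and $\delta_4\to1/4$. Also $\zeta_1,\zeta_2=O(\varepsilon)$ and $\Lambda_j,S_{\Lambda,t},\delta_2=O(\varepsilon^2)$. The right sides of (4b), (4c) and (4d) are therefore $O(\varepsilon^4)$, $O(\varepsilon^3)$ and $O(\varepsilon^4)$. The left sides are positive multiples of $\varepsilon^2$, $\varepsilon^2$ and $\varepsilon^3$. ∎

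It remains to find an instance with $\alpha_0>0$ that bounded steps cannot solve.

**Theorem 3.3.** *For all $T\ge1$, $L\ge2$ and $C_\ell>0$, there is an instance with $N=d=2$, $b=1$ and $W_L^0=0$ that satisfies (4a)–(4d) and*
$$F(W)>(4/9)^T\,F(W^0)>0\qquad\text{for every }W.\tag{6}$$
*The bound in (5) is positive, and Claim 3.1 fails for every $\eta$ that it permits.*

*Proof.* Take
$$\mathbf M=\begin{pmatrix}2&-2&0&0\\0&0&1&-1\end{pmatrix},\qquad Y=\begin{pmatrix}1\\1\end{pmatrix},\qquad\beta=8,\qquad\beta_0=2 .$$
Let $X_0=0$ if $T\ge2$, and $X_0=\frac14(1,-1,0,0)^\top$ if $T=1$. Let $W_1^0$ have rows $(1,0)$, $(-1,0)$, $(0,-1)$, $(0,1)$. Let $W_\ell^0=\mathbf I_4$ for $1<\ell<L$, and let $W_L^0=0$.

GD has solved the first problem by step $T-1$. It multiplies the residual of the second problem by $3/4$ at each step. With $\theta=(3/4)^{T-1}$, this gives
$$G^0_{0,T}=\begin{pmatrix}\frac14&-\frac14&\frac{1-\theta}2&-\frac{1-\theta}2\\[2pt]0&0&-\theta&\theta\end{pmatrix},\qquad G^0_{L-1,T}=\begin{pmatrix}\frac14\mathbf I_2&\frac{1-\theta}2\mathbf I_2\\[2pt]0&\theta\,\mathbf I_2\end{pmatrix}.$$
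Hence $\alpha_0>0$. Rescale by Lemma 3.2, so that (4a)–(4d) hold. Then $F(W^0)=\frac12\varepsilon^2(9/16)^T$. The bound in (5) is positive because $\Lambda_T>0$.

Now let $W$ be arbitrary. The second residual starts at $-\varepsilon$. By (2), step $t$ multiplies it by
$$1-\frac{(P_t)_3+(P_t)_4}8>\frac12,$$
since the entries of $P_t$ are less than $2$. Thus $F(W)>\frac12\varepsilon^24^{-T}$, which is (6).

Finally, $q<1$. If $q<0$, the claim fails at $k=1$. If $0\le q<1$, it contradicts (6) for large $k$. ∎

**Remark 1.** The example has the exact smoothness constant and hidden width $Nd$. For $T\ge2$ it admits the choices $X_0=0$, $W_L^0=0$ and $C_\ell=1$ of [1, Section 5]. Bound (6) holds for all weights, so no change of training rule or of the constant $q<1$ can help. In particular, it does not help to replace $\delta_4$ by $\delta_4^2$, which appears in the appendix of [1].

One might instead read the claim as a rate for $F(W^k)-\inf F$. That reading is also false.

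**Proposition 3.4.** *In the instance above with $T=1$ and $L=2$, every $\eta>0$ gives $\sum_k\big(F(W^k)-\inf F\big)=\infty$.*

The proof is in Appendix A.1.

### 3.3 Location of the Error

The proof of [1, Corollary A.11] uses the inequality
$$\Gamma_T^\top\mathcal D(\Gamma_{T-1})\mathcal D(s)\,G_{L-1,T}^\top G_{L-1,T}\,\mathcal D(s')\mathcal D(\Gamma_{T-1})\Gamma_T\ \ge\ s_{\min}s'_{\min}\,\lambda_{\min}(G_{L-1,T}^\top G_{L-1,T})\,\beta_0\|\Gamma_T\|^2,$$
where $s$ and $s'$ are vectors of derivatives of $2\sigma$. The two factors $\mathcal D(\Gamma_{T-1})$ have been replaced by the constant $\beta_0$. Under the scaling of Lemma 3.2, the left side is $O(\varepsilon^6)$ at initialization, while the right side has order $\varepsilon^4$.

Separately, [1, Lemma A.1] asserts that $\|\mathbf I-\frac1\beta\mathcal D(P)\mathbf M^\top\mathbf M\|_2<1$. For $\mathbf M=(1,1)$, $\beta=2$ and $P=(\frac32,\frac12)$, this norm is $\sqrt5/2$. We therefore work with the residual recursion (2), whose factors are symmetric and have norm at most one.

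## 4 Corrected Linear Convergence of L2O Training

In this section we replace $\alpha_0$ by the smallest singular value of the last-layer Jacobian, which retains the gradient factors. Treating the logits as free variables separates the recurrence from the network.

### 4.1 Bounds for Math-L2O

Take $C_\ell=1$ and define
$$
\begin{gathered}
H=T\|r_0\|,\qquad K=T\Big(\|X_0\|+\frac{2T+\beta}{\sqrt\beta}\|r_0\|\Big),\qquad a=K\Theta_{L-1}+L,\\
\gamma=\min_{\|v\|=1}\|J_L(W^0)^\top v\|,\qquad \rho=\frac{\gamma}{100Ha^2},\qquad \tau=\frac{\gamma\rho}8 .
\end{gathered}
$$
We use $\rho$ and $\tau$ only when $\gamma>0$, which forces $H>0$. The first lemma concerns the recurrence alone.

**Lemma 4.1.** *The derivatives $DR$ and $D^2R$ have operator norm at most $H$ everywhere. Moreover, $\|U(z)\|_F\le K$ and $\|U(z')-U(z)\|_F\le K\|z'-z\|$ for all $z,z'$.*

The second lemma shows that $J$ is an accurate linearization when $W_L$ is small, despite the ReLU kinks and the detached inputs.

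**Lemma 4.2.** *Suppose that $\gamma>0$ and $\|W_L^0\|_2\le\rho$. Let $W$ and $W'=W+\Delta$ lie within distance $\rho$ of $W^0$, with final residuals $r$ and $r'$. Then*

1. *$\|J(W)\|_2\le2Ha$ and $\|r'-r\|\le2Ha\|\Delta\|$;*
2. *$\|J(W)^\top v\|\ge\frac\gamma2\|v\|$ for all $v$;*
3. *$\|r'-r-J(W)\Delta\|\le\frac\gamma8\|\Delta\|$.*

Both lemmas are proved in Appendix A.2.

### 4.2 Linear Training Rate of Math-L2O

**Theorem 4.3.** *Suppose that $\gamma>0$, $\|W_L^0\|_2\le\rho$ and*
$$\eta\le\min\Big\{\frac1{8H^2a^2},\ \frac{\rho}{4Ha\|r_T^0\|}\Big\}.$$
*Let $k_*$ be the first $k$ with $\|r_T^k\|<\|r_T^0\|-\tau$, or $\infty$ if there is none. Then*
$$F(W^k)\le\big(1-\tfrac14\eta\gamma^2\big)^kF(W^0)\qquad\text{for all }k\le k_*.\tag{7}$$
*If $\|r_T^0\|\le\tau$, then $k_*=\infty$ and the loss converges linearly to zero. Otherwise $k_*$ is finite.*

The proof is in Appendix A.3.

**Remark 2.** If $W_L^0=0$, then $F(W^0)$ is the loss of $T$ steps of GD. Whenever that loss and $\gamma$ are positive, training strictly improves on GD. The condition $\|r_T^0\|\le\tau$ is very restrictive, and we do not claim that it can be met for $T\ge2$. Section 5 obtains zero loss for every $T$ by a different argument.

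## 5 Deterministic Initialization

This section takes $W_L^0=0$. We first give a criterion for $\gamma>0$. We then construct hidden weights from which training converges to zero loss. The proofs are in Appendix B.

### 5.1 Initialization for a Non-Singular Kernel

Bars denote the GD trajectory. Let $\Pi$ be the orthogonal projection onto the orthogonal complement of all columns of $G^0_{L-1,t}$ with $t<T$. Define
$$\mu=\min_i|(\bar\Gamma_{T-1})_i|,\qquad\tilde\alpha_0=\min_{\|v\|=1}\|\Pi\,G^0_{L-1,T}\,v\|.$$

**Lemma 5.1.** *We have $\gamma\ge\frac{\sqrt{\beta_0}}{2\beta}\,\mu\,\tilde\alpha_0$.*

The factor in (7) is thus at most $1-\frac\eta{16}\frac{\beta_0\mu^2}{\beta^2}\tilde\alpha_0^2$. This has the form of $q$ in Claim 3.1, with the missing gradient factor restored.

**Remark 3.** The restriction $k\le k_*$ cannot be removed from (7). In the counterexample with $T=1$, perturb the first block of $X_0$ slightly so that its residual is nonzero. Then $\mu>0$ and $\tilde\alpha_0=\alpha_0>0$, so $\gamma>0$. The lower bound on the second residual is unchanged.

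Let $u_{t,i}=((\bar X_{t-1})_i,(\bar\Gamma_{t-1})_i)\in\mathbb R^2$ be the network inputs along GD, and let $\mathcal I=\{i:(\bar\Gamma_{T-1})_i\ne0\}$. We assume $\mathcal I\neq\emptyset$, since otherwise GD already has zero loss. Consider the following separation condition.

**(S)** For $i\in\mathcal I$ and $(t,j)\ne(T,i)$, the input $u_{t,j}$ is not a positive multiple of $u_{T,i}$.

**Lemma 5.2.** *For every $\mathbf M$ and $T$, condition (S) holds for Lebesgue-almost every $(X_0,Y)$. If (S) holds and $L\ge3$, there are hidden weights $V_1,\dots,V_{L-1}$ of widths $4|\mathcal I|,|\mathcal I|,\dots,|\mathcal I|$, computed from the GD trajectory, such that:*

1. *the inputs $u_{T,i}$, $i\in\mathcal I$, are mapped to the standard basis of $\mathbb R^{\mathcal I}$;*
2. *every other nonzero input $u_{t,j}$ has strictly negative pre-activations throughout layer $2$.*

If $\mu>0$, these weights give $\tilde\alpha_0=1$, so Theorem 4.3 applies to them.

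### 5.2 Expansion for Convergence to Zero Loss

By Theorem 3.3, convergence to zero requires some assumption of reachability. We use the following linear feasibility condition.

**(R)** Some $P^*\in(0,2)^{Nd}$ satisfies $\mathbf M\big(\bar X_{T-1}-\frac1\beta P^*\odot\bar\Gamma_{T-1}\big)=Y$.

As in [1, 6], we multiply the hidden weights by a large coefficient $e$. This is a form of lazy training [10].

**Theorem 5.3.** *Let $T\ge1$ and $L\ge3$, and assume (S) and (R). There are constants $c,h_0,e_0>0$, depending on the instance and on the $V_\ell$, with the following property. Let $e\ge e_0$ and $h=\eta\,e^{2(L-1)}\le h_0$. Then training all layers by (3) from $W^0=(eV_1,\dots,eV_{L-1},0)$ gives*
$$F(W^k)\le(1-ch)^kF(W^0)\qquad\text{for all }k\ge0 .$$

**Remark 4.** For $b=1$, condition (R) is necessary for a zero-loss network to exist. By (2), each step multiplies the residual of problem $j$ by more than $1-2\|\mathbf M_j\|^2/\beta$. A nonzero residual can therefore vanish only if $\|\mathbf M_j\|^2>\beta/2$. In that case, $P^*=\beta/\|\mathbf M_j\|^2$ on block $j$ solves the problem in one step. In particular, (R) holds whenever $b=1$ and $\beta<2\beta_0$.

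## 6 Numerical Evaluation

As a check by hand, take the instance of Theorem 3.3 with $T=L=2$, $C_\ell=1$, $e=250$ and $\varepsilon=10^{-6}$. For a $2\times2$ matrix, the smallest singular value is at least the absolute determinant divided by the Frobenius norm. This gives $\alpha_0>58\varepsilon$, and the first column of $G^0_{1,2}$ gives $\alpha_0\le62.5\varepsilon$. The other quantities satisfy
$$
\begin{gathered}
\Theta_1=\Theta_2<355,\qquad S_{\bar\lambda,2}<1.01,\qquad \Lambda_2+\delta_2=S_{\Lambda,2}=13.4375\,\varepsilon^2,\\
\zeta_1<7.1\varepsilon,\qquad\zeta_2<0.8\varepsilon,\qquad16\le\delta_4^{-2}<17 .
\end{gathered}
$$

| Condition | Left side exceeds | Right side is below |
|---|---|---|
| (4a) | $5.8\times10^{-5}$ | $5.76\times10^{-5}$ |
| (4b) | $3.3\times10^{-9}$ | $1.4\times10^{-14}$ |
| (4c) | $3.3\times10^{-9}$ | $3.4\times10^{-12}$ |
| (4d) | $1.9\times10^{-13}$ | $3.6\times10^{-14}$ |

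Condition (5) permits every $\eta\le10^{10}$. Yet no choice of weights brings the loss below $16/81$ of its initial value.

## 7 Conclusion

The linear convergence theorem of [1] is false. Its hypotheses can be met by rescaling, which does not change what bounded steps can reach. Training still improves on GD when the last-layer kernel is non-singular. Under (S) and (R), it converges linearly to zero loss from a suitable initialization. That initialization is tailored to the training data and learns only the last step, so it says nothing about unseen problems. We leave open when a random initialization converges to zero loss.

## A Appendix

### A.1 Proof of Proposition 3.4

The first problem starts at a solution and stays there for every $W$. Let $s=\frac14\sum_{i=3,4}\big(1-\sigma((z_1)_i)\big)\in(0,\frac12)$. Then $F(W)=\frac12\varepsilon^2(\frac12+s)^2$. Keeping $W_1=W_1^0$ and sending the entries of $W_2$ to $+\infty$ gives $s\to0$. Hence $\inf F=\varepsilon^2/8$ and $F(W)-\inf F\ge\varepsilon^2s/2$.

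Inputs $3$ and $4$ have norm $\varepsilon$, so their logits have gradients of norm at most $\varepsilon\|W\|$. Since $\sigma'\le1-\sigma$, the training gradient has norm at most $\varepsilon^3s\|W\|$. Writing $s_k$ for the value at $W^k$, we get
$$\|W^{k+1}\|\le(1+\eta\varepsilon^3s_k)\|W^k\|.$$
If the gaps were summable, then $\sum_ks_k<\infty$ and the weights would be bounded. The logits would then be bounded, so $\inf_ks_k>0$. This is a contradiction. ∎

### A.2 Tools

**Proof of Lemma 4.1.** The matrix $A(s)$ is symmetric with $-\mathbf I\preceq A(s)\preceq\mathbf I$. Also $|2\sigma'|\le1$, $|2\sigma''|\le1$ and $\|\mathbf M\mathcal D(v)\mathbf M^\top\|_2\le\beta\|v\|_\infty$. So $A$ and its first two derivatives have norm at most $1$.

For a direction $v=(v_1,\dots,v_T)$, put $|v|=\sum_t\|v_t\|\le\sqrt T\|v\|$. The product rule applied to $r_t=A(z_t)\cdots A(z_1)r_0$ gives
$$\|r_t\|\le\|r_0\|,\qquad\|Dr_t[v]\|\le\|r_0\|\,|v|,\qquad\|D^2r_t[v,v']\|\le\|r_0\|\,|v|\,|v'|.$$
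This proves the bounds on $R$.

Next, $\Gamma_t=\mathbf M^\top r_t$ and $X_t=X_0-\frac1\beta\sum_{j\le t}P_j\odot\Gamma_{j-1}$. Therefore
$$
\begin{aligned}
\|\Gamma_t\|&\le\sqrt\beta\|r_0\|, & \|D\Gamma_t[v]\|&\le\sqrt\beta\|r_0\|\,|v|,\\
\|X_t\|&\le\|X_0\|+\tfrac{2t}{\sqrt\beta}\|r_0\|, & \|DX_t[v]\|&\le\tfrac{2t+1}{\sqrt\beta}\|r_0\|\,|v|.
\end{aligned}
$$
Only indices $t\le T-1$ occur in $U$. Each of its $T$ blocks thus has Frobenius norm at most $K/T$, and directional derivative at most $K|v|/T\le K\|v\|/\sqrt T$. Summing squares over the blocks proves both bounds on $U$. ∎

**Proof of Lemma 4.2.** Since $\|G^0\|_F\le K\Theta_{L-1}\le a$, we have $\gamma\le Ha$. Hence $a\rho\le1/100$ and $\rho\le1$. Throughout the ball of radius $\rho$, it follows that
$$\|W_\ell\|_2\le\bar\lambda_\ell\quad(\ell<L),\qquad\|G\|_F\le a,\qquad\|w\|\le2\rho .$$

We use the standard layer-by-layer estimate (cf. [6, 9]). Change the input first, and then the hidden matrices one at a time. Since ReLU is $1$-Lipschitz and $\bar\lambda_\ell\ge1$, Lemma 4.1 gives
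$$\|G'-G\|_F\le\Theta_{L-1}\big(\|U'-U\|_F+KL\|\Delta\|\big)\le a\|z'-z\|+a^2\|\Delta\|.$$
Moreover,
$$z'-z=G^\top(w'-w)+(G'-G)^\top w'.\tag{8}$$
Hence $\|z'-z\|\le a\|\Delta\|+2a\rho\,(\|z'-z\|+a\|\Delta\|)$. As $2a\rho\le1/50$, we obtain
$$\|z'-z\|\le2a\|\Delta\|,\qquad\|G'-G\|_F\le3a^2\|\Delta\|.\tag{9}$$
With $U$ fixed, each hidden layer contributes at most $K\Theta_{L-1}$ to the norm of the chain-rule derivative of $G$. Thus
$$\|J_{<L}\|_2\le H\|w\|\,LK\Theta_{L-1}\le2Ha^2\rho.\tag{10}$$

*Item 1.* We have $\|J\|_2\le Ha+2Ha^2\rho\le2Ha$. By (9), $\|r'-r\|\le H\|z'-z\|\le2Ha\|\Delta\|$.

*Item 2.* Apply (9) to the pair $W^0,W$. This gives
$$\|J_L(W)-J_L(W^0)\|_2\le Ha\|z-z^0\|+H\|G-G^0\|_F\le5Ha^2\rho\le\gamma/2 .$$
Hence $\|J(W)^\top v\|\ge\|J_L(W)^\top v\|\ge\frac\gamma2\|v\|$.

*Item 3.* Let $\Delta_{<L}$ be the hidden part of $\Delta$. By (8),
$$r'-r-J\Delta=\big[R(z')-R(z)-DR(z)(z'-z)\big]+DR(z)(G'-G)^\top w'-J_{<L}\Delta_{<L}.$$
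The bracket has norm at most $\frac H2\|z'-z\|^2\le4Ha^2\rho\|\Delta\|$, by Taylor's theorem, (9) and $\|\Delta\|\le2\rho$. By (9) and (10), the other two terms have norms at most $6Ha^2\rho\|\Delta\|$ and $2Ha^2\rho\|\Delta\|$. The total is $\frac{12}{100}\gamma\|\Delta\|\le\frac\gamma8\|\Delta\|$. ∎

### A.3 Proof of Theorem 4.3

For $k\le k_*$, we prove (7) by induction, together with the invariant used in [8, Theorem 2.1]:
$$\tfrac\gamma4\|W^k-W^0\|+\|r_T^k\|\le\|r_T^0\|.\tag{11}$$
Both hold at $k=0$. Suppose they hold at some $k<k_*$. Write $r=r_T^k$, $r'=r_T^{k+1}$ and $g=J(W^k)^\top r$. If $r=0$, the weights do not move, so assume $r\ne0$.

By (11) and $k<k_*$, we have $\|W^k-W^0\|\le4\tau/\gamma=\rho/2$. By item 1 of Lemma 4.2, $\eta\|g\|\le2\eta Ha\|r_T^0\|\le\rho/2$. The lemma therefore applies with $\Delta=-\eta g$, and
$$
\begin{aligned}
\|r'\|^2&=\|r\|^2+2\langle r,r'-r\rangle+\|r'-r\|^2\\
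&\le\|r\|^2-2\eta\|g\|^2+\tfrac\gamma4\eta\|r\|\|g\|+4H^2a^2\eta^2\|g\|^2\\
&\le\|r\|^2-\eta\|g\|^2 .
\end{aligned}
$$
The last line uses $\gamma\|r\|\le2\|g\|$ and $8H^2a^2\eta\le1$. Since $\|g\|\ge\frac\gamma2\|r\|$, this gives (7) at $k+1$. It also gives
$$\tfrac\gamma2\|r\|\cdot\eta\|g\|\le\|r\|^2-\|r'\|^2\le2\|r\|\,(\|r\|-\|r'\|).$$
Thus $\frac\gamma4\|W^{k+1}-W^k\|\le\|r\|-\|r'\|$, which yields (11) at $k+1$.

If $\|r_T^0\|\le\tau$, then $k_*=\infty$ by definition. If $\|r_T^0\|>\tau$ and $k_*=\infty$, then (7) gives $r_T^k\to0$, which contradicts $\|r_T^k\|\ge\|r_T^0\|-\tau$. ∎

## B Details for Initialization

### B.1 Proof of Lemma 5.1

At initialization $z=0$, and $J_L^\top v=\sum_tG^0_{L-1,t}(\partial R/\partial z_t)^\top v$. The projection $\Pi$ removes the terms with $t<T$. Also $\partial R/\partial z_T=-\frac1{2\beta}\mathbf M\mathcal D(\bar\Gamma_{T-1})$. Hence
$$\|J_L^\top v\|\ge\tfrac1{2\beta}\big\|\Pi\,G^0_{L-1,T}\mathcal D(\bar\Gamma_{T-1})\mathbf M^\top v\big\|\ge\tfrac1{2\beta}\,\tilde\alpha_0\,\mu\sqrt{\beta_0}\,\|v\|.\qquad∎$$

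### B.2 Proof of Lemma 5.2

**Genericity.** Use $(X_0,r_0)$ as linear coordinates in place of $(X_0,Y)$. The matrix $\bar A=A(0)$ has spectrum in $[0,1)$. Both $\bar\Gamma_t=\mathbf M^\top\bar A^tr_0$ and $\bar X_t-X_0$ depend only on $r_0$.

Let $m_i$ be column $i$ of $\mathbf M$. An index $i$ can belong to $\mathcal I$ only if $\bar A^{T-1}m_i\ne0$. In that case, $(\mathbf I-\bar A^{T-t})\bar A^{t-1}m_i\ne0$ for $1\le t<T$. So for $r_0$ outside finitely many hyperplanes, $(\bar\Gamma_{t-1})_i\ne(\bar\Gamma_{T-1})_i$ for all $i\in\mathcal I$ and $t<T$.

Fix such an $r_0$, and let $i\in\mathcal I$ and $(t,j)\ne(T,i)$. The function $\det(u_{T,i},u_{t,j})$ is affine in $X_0$. Its coefficient of $(X_0)_j$ is $-(\bar\Gamma_{T-1})_i$ if $j\ne i$, and $(\bar\Gamma_{t-1})_i-(\bar\Gamma_{T-1})_i$ if $j=i$. Both are nonzero, so the determinant vanishes only on a hyperplane. Fubini's theorem gives (S) almost everywhere.

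**Construction.** For $i\in\mathcal I$, let $p_i=u_{T,i}/\|u_{T,i}\|^2$, and let $p_i^\perp$ be a unit vector orthogonal to it. Define
$$\phi_i(u)=\langle p_i,u\rangle-C\,|\langle p_i^\perp,u\rangle| .$$
Then $\phi_i(u_{T,i})=1$. By (S), any other nonzero input is either a negative multiple of $u_{T,i}$ or has a nonzero component along $p_i^\perp$. For large $C$, the function $\phi_i$ is negative at all these inputs.

Let $V_1$ have rows $\pm p_i$ and $\pm p_i^\perp$. Each $\phi_i(u)$ is a linear combination of the entries of $\operatorname{ReLU}(V_1u)$, and we take its coefficients as row $i$ of $V_2$. Set $V_\ell=\mathbf I$ for $2<\ell<L$. ∎

### B.3 Proof of Theorem 5.3

Put $E=e^{L-1}$ with $e\ge1$, so that $h=\eta E^2\ge\eta$. Constants in $O(\cdot)$ do not depend on $e$, $h$ or the iteration.

**Step 1: Reduce to the last step.** Call $W$ *admissible* if $\|W_\ell-eV_\ell\|_F\le1$ for all $\ell<L$. Then $W_\ell/e=V_\ell+O(1/e)$. For large $e$, homogeneity and continuity show that the strict signs in Lemma 5.2 persist.

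Consequently, every GD input other than the $u_{T,i}$, $i\in\mathcal I$, has logit zero. By induction on $t$, the first $T-1$ steps are GD steps, whatever $w$ is. These other inputs also contribute nothing to (3), since each chain-rule term contains a zero activation or a zero ReLU derivative.

From now on, restrict $z$ and $G$ to the inputs $u_{T,i}$, $i\in\mathcal I$. For admissible weights and large $e$,
$$G=E\big(\mathbf I+O(1/e)\big),\qquad\|w\|\le2\|z\|/E.\tag{12}$$
Let $B$ consist of the columns of $\frac2\beta\mathbf M\mathcal D(\bar\Gamma_{T-1})$ indexed by $\mathcal I$. Define $z^*$ by $2\sigma(z^*)=P^*$ on $\mathcal I$. By (R), the final residual is $r(z)=B(\sigma(z^*)-\sigma(z))$. The loss $f(z)=\frac12\|r(z)\|^2$ has gradient $\nabla f=-\mathcal D(\sigma'(z))B^\top r$.

**Step 2: Choose a potential.** The correspondence between reparameterized gradient descent and mirror descent [11] suggests the function
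$$Q(z)=\sum_{i\in\mathcal I}\int_{z_i^*}^{z_i}\frac{\sigma(s)-\sigma(z_i^*)}{\sigma'(s)}\,ds .$$
It is smooth and has compact sublevel sets. Direct calculation gives
$$\langle\nabla Q,\nabla f\rangle=\|r\|^2\ge0.\tag{13}$$
Fix a closed ball $\Omega$ containing all points within distance $1$ of $\{Q\le Q(0)+1\}$. On $\Omega$, the first two derivatives of $f$ and $Q$ are bounded, and $\sigma'$ is bounded away from zero. Since $r$ lies in the range of $B$, there is $c>0$ such that
$$c\|r\|^2\le\|\nabla f\|^2=O(\|r\|^2)\qquad\text{on }\Omega.\tag{14}$$
Take $h_0<1/c$.

**Step 3: Induction.** Suppose that for all $j\le k$, the weights $W^j$ are admissible, $Q(z^j)\le Q(0)+1$ and $f(z^j)\le(1-ch)^jf(0)$. This holds for $k=0$. Put $g_j=\nabla f(z^j)$. By (14),
$$\sum_{j\le k}h\|g_j\|=O\Big(h\sum_{j\ge0}(1-ch)^{j/2}\Big)=O(1).\tag{15}$$

By (12), $\|w^j\|=O(1/E)$. The gradient of each hidden layer therefore has norm $O(e^{L-2}\|w^j\|\|g_j\|)=O(\|g_j\|/e)$. By (15) and $\eta\le h$, the total hidden displacement up to iteration $k+1$ is $O(1/e)$. Hence $W^{k+1}$ is admissible for large $e$.

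For $j\le k$, we have $w^{j+1}-w^j=-\eta G^jg_j$ and $\|G^{j+1}-G^j\|_2=O(e^{L-3}\eta\|g_j\|)$. With (12), this gives
$$z^{j+1}-z^j=(G^{j+1})^\top(w^{j+1}-w^j)+(G^{j+1}-G^j)^\top w^j=-hg_j+O(h\|g_j\|/e).$$
For small $h$, this step has length at most $1$, so the segment from $z^j$ to $z^{j+1}$ lies in $\Omega$. Taylor's theorem and (13) then give
$$
\begin{aligned}
f(z^{j+1})&\le f(z^j)-\big(1-O(h+1/e)\big)\,h\|g_j\|^2,\\
Q(z^{j+1})&\le Q(z^j)+O(h+1/e)\,h\|g_j\| .
\end{aligned}
$$
Choose $h_0$ small and $e_0$ large. The first inequality and (14) give $f(z^{k+1})\le f(z^k)-\frac h2\|g_k\|^2\le(1-ch)f(z^k)$. Summing the second inequality and using (15) gives
$$Q(z^{k+1})\le Q(0)+O(h+1/e)\le Q(0)+1 .$$
None of these choices depends on $k$, so the induction closes. Since $F(W^k)=f(z^k)$, the theorem follows. ∎
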